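# Sharp Radius-Averaged Rates for Moment Distributionally Robust Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment distributionally robust prediction minimizes the worst risk over distributions whose feature means lie within a radius $\varepsilon$ of the empirical means. For $m$ i.i.d. samples, a loss in $[0,K]$ and features of norm at most $B$, Li et al. [2022] bound the excess worst-case risk of this estimator by $O(KB/(\varepsilon\sqrt m))$. We show that for the Euclidean norm the factor $B/(\varepsilon\sqrt m)$ can be squared at most radii, with the same estimator and no further assumption. For every distribution, the excess is $O(KB^2\ln m/(\varepsilon^2m))$ outside a set of radii of any prescribed positive logarithmic length. Its integral against $\varepsilon\,d\varepsilon$ has expectation at most $144KB^2/m$, which is minimax optimal up to the constant. Neither bound depends on the dimension or the number of labels. For an arbitrary norm in a fixed dimension $d\ge2$, the minimax value of this integral has order $KB^2\omega(m^{-1/2})$, where $\omega$ is the modulus of smoothness of the norm.

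## 1 Introduction

A moment-based robust predictor is trained against an adversary who may change the conditional law of the label but can move the feature mean by at most $\varepsilon$. Li et al. [2022, Theorem 2] compare the predictor learned from a sample with the one learned from the true distribution. Their bound on the excess true worst-case risk, at confidence $1-\rho$, is

$$\frac{4KB}{\varepsilon\sqrt m}\left(1+\frac32\sqrt{\frac{\ln(4/\rho)}2}\right).\tag{1}$$

Let $V(\varepsilon)$ be the optimal worst-case risk. The bound (1) multiplies a sampling error of order $B/\sqrt m$ by $K/\varepsilon$, which bounds the slope of $V$. We show that the excess is controlled instead by the *change* in this slope, together with the smoothness of the norm. Because $V$ is bounded and concave, its slope can change quickly only at few radii.

**Contributions.** We keep the estimator and the boundedness assumptions behind (1).

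- At each radius, we bound the excess through a second difference of $V$ (Theorem 2). For smooth norms, including the Euclidean norm, this gives a dimension-free rate $\ln m/m$ outside a small set of radii that does not depend on $m$ (Corollary 3).
- In every norm, we bound the excess integrated over all radii (Theorem 4). The Euclidean bound is $O(KB^2\ln(e/\rho)/m)$, with no $\ln m$ factor.
- We prove lower bounds for all learners (Theorem 5). They match the integrated rate in every norm when $d\ge 2$ is fixed, and in every $\ell_p$ norm with $1<p<\infty$ when $d$ is unrestricted. Exceptional radii are unavoidable (Proposition 6).

**Notation.** The norm $\|\cdot\|$ on $\mathbb R^d$ has dual $\|\cdot\|_*$. We write $Pg$ for $\mathbb E_Pg$. The letters $C,c$ denote positive universal constants. The *logarithmic length* of a set $N\subset(0,\infty)$ is $\int_Nd\varepsilon/\varepsilon$.

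## 2 Background and Related Works

### 2.1 Moment-Based Robust Prediction

Farnia and Tse [2016, Theorem 3] proved a bound of order $1/(\varepsilon\sqrt m)$ for scalar label encodings, and (1) adapts their argument to structured outputs. The proof of (1) invokes uniform convergence over a Euclidean ball, so we make comparisons with it in the Euclidean norm. Mazuelas et al. [2023] give guarantees for moment sets that leave the input marginal free. Alishahi et al. [2026] show that uniform relative approximation of standard classification objectives with a Euclidean norm penalty requires a number of samples quadratic in the inverse accuracy. Our proofs avoid such global approximation.

### 2.2 Curvature and Stability

Curved constraint sets are a known source of fast rates [Huang et al., 2017, Tsuchiya and Ito, 2024]. Yang and Yuan [2026] relate curvature to local minimax risk in linear stochastic optimization. A norm penalty, however, is flat along rays. We obtain the missing curvature by varying $\varepsilon$. This is a one-parameter relative of the principle that generic linear perturbations create stability and quadratic growth [Kalai and Vempala, 2005, Drusvyatskiy and Lewis, 2011].

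We use uniform stability [Bousquet and Elisseeff, 2002]. Our passage from stability to a fast tail bound follows Bousquet et al. [2020] and Klochkov and Zhivotovskiy [2021], with the moment inequality of Nguyen-Cung and Nguyen [2026]. We also split the loss into a linear term and a nonnegative Bregman remainder, as in Carmon et al. [2024].

### 2.3 Smoothness of Norms

The modulus of smoothness and an associated constant are

$$\omega(\tau)=\max_{\|w\|=\|v\|=1}\frac{\|w+\tau v\|+\|w-\tau v\|}2-1,\qquad S_\tau=\max\Big\{1,\ \sup_{t\ge\tau}\frac{2\omega(t)}{t^2}\Big\}.$$

Always $\omega(\tau)\le\tau$. For $d\ge2$, Figiel's inequality states that $\omega(t)/t^2\le C\omega(\tau)/\tau^2$ whenever $t\ge\tau>0$ [Lindenstrauss and Tzafriri, 1979, Proposition 1.e.5]. Since $\omega(2)\ge1$, it gives

$$S_\tau\le C\omega(\tau)/\tau^2\qquad(d\ge2,\ 0<\tau\le1).\tag{2}$$

A norm is *$S$-smooth* if $\|w+v\|^2+\|w-v\|^2\le2\|w\|^2+2S\|v\|^2$ for all $w,v$. In that case $S_\tau\le S$, and $\frac12\|\cdot\|_*^2$ is $1/S$-strongly convex with respect to $\|\cdot\|_*$. For $2\le p<\infty$, the $\ell_p$ norm is $(p-1)$-smooth [Ball et al., 1994]. For $d\ge2$, the $\ell_p$ norm with $1\le p\le2$ has $\omega(\tau)=(1+\tau^p)^{1/p}-1$, and the $\ell_\infty$ norm has $\omega(\tau)=\tau$.

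## 3 Method

### 3.1 Formulation

Let $\mathcal Y$ be a finite label set, such as a set of dependency trees. Throughout, $0\le\ell(\hat y,y)\le K$ and $\|\phi(x,y)\|\le B$. The samples $Z_i=(X_i,Y_i)$ are i.i.d. from $P$, with empirical distribution $P_m$. For a randomized prediction rule $h$, define

$$\mathcal B_\varepsilon(P)=\{Q:Q_X=P_X,\ \|Q\phi-P\phi\|\le\varepsilon\},$$

$$W_\varepsilon(h)=\sup_{Q\in\mathcal B_\varepsilon(P)}\mathbb E_Q\,\ell(h(X),Y),\qquad V(\varepsilon)=\inf_hW_\varepsilon(h).$$

Extend $\ell$ and $\phi$ linearly to distributions on $\mathcal Y$. For $z=(x,y)$, let

$$\Omega(\theta,x)=\min_{\pi}\max_{y'}\big[\ell(\pi,y')+\theta^\top\phi(x,y')\big],\qquad f(\theta,z)=\Omega(\theta,x)-\theta^\top\phi(x,y),$$

where $\pi$ ranges over distributions on $\mathcal Y$. Let $h_\theta(x)$ be any minimizing $\pi$. Put

$$L(\theta)=Pf(\theta,\cdot),\qquad F_\varepsilon(\theta)=L(\theta)+\varepsilon\|\theta\|_*,$$

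and define $\hat L,\hat F_\varepsilon$ in the same way from $P_m$. Let $\theta^*_\varepsilon$ and $\hat\theta_\varepsilon$ be any minimizers of $F_\varepsilon$ and $\hat F_\varepsilon$. All choices are taken to be jointly measurable. The following duality is due to Li et al. [2022].

**Proposition 1.** *For $\varepsilon>0$, we have $W_\varepsilon(h_\theta)\le F_\varepsilon(\theta)$ for all $\theta$, and $V(\varepsilon)=\min_\theta F_\varepsilon(\theta)$.*

The quantity bounded in (1) is therefore

$$\mathcal E(\varepsilon)=W_\varepsilon(h_{\hat\theta_\varepsilon})-V(\varepsilon).$$

Set $V(0)=\inf L$. Then $V$ is concave and nondecreasing, with values in $[0,K]$. We write $V'$ for its left derivative.

### 3.2 Excess Risk at a Fixed Radius

For $0<\delta\le\varepsilon$, define

$$\Delta_\delta(\varepsilon)=2V(\varepsilon)-V(\varepsilon-\delta)-V(\varepsilon+\delta),\qquad\Gamma_\delta(\varepsilon)=\Delta_\delta(\varepsilon)+2\varepsilon V'(\varepsilon)\,\omega(\delta/\varepsilon).$$

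For $\delta>\varepsilon$, set $\Gamma_\delta(\varepsilon)=2K\delta/\varepsilon$. Concavity gives $\varepsilon V'(\varepsilon)\le K$ and $\Delta_\delta(\varepsilon)\le K\delta/\varepsilon$. Hence in all cases

$$\Gamma_\delta(\varepsilon)\le3K\delta/\varepsilon.\tag{3}$$

**Theorem 2.** *There is a universal $C_0\ge2$ such that, for every $P$, $\varepsilon>0$ and $\rho\in(0,1]$, each statement below holds with probability at least $1-\rho$.*

*(a) For any norm and any fixed $\delta\ge C_0B\sqrt{(d+\ln(1/\rho))/m}$,*

$$\mathcal E(\varepsilon)\le\tfrac12\Gamma_\delta(\varepsilon).$$

*(b) For an $S$-smooth norm and $\delta=46B\sqrt{S\ln(4/\rho)/m}$,*

$$\mathcal E(\varepsilon)\le\tfrac12\Gamma_\delta(\varepsilon)+\frac{280\,SKB^2}{\varepsilon^2m}\ln\frac{4m}\rho.$$

In the Euclidean norm, part (b), (3) and $\mathcal E\le K$ recover (1) up to a constant whenever $m\ge(B/\varepsilon)^2\ln^2m$. The bound (1) is itself vacuous for $m\le16(B/\varepsilon)^2$. At most radii, (3) is far from tight.

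**Corollary 3.** *Let the norm be $S$-smooth. For every $P$ and $\eta\in(0,1]$ there is a set $N$ of logarithmic length at most $\eta$ with the following property. For every $\varepsilon\notin N$, $m\ge1$ and $\rho\in(0,1]$, with probability at least $1-\rho$,*

$$\mathcal E(\varepsilon)\le\frac{CS^2KB^2}{\varepsilon^2m}\left(\frac{\ln(4/\rho)}\eta+\min\Big\{\ln m,\frac d\eta\Big\}\right).$$

*In particular, for every fixed problem, $\mathcal E(\varepsilon)=O_P(1/m)$ at almost every $\varepsilon$.*

### 3.3 Excess Risk over All Radii

Define the integrated excess

$$\mathcal A=\int_0^\infty\varepsilon\,\mathcal E(\varepsilon)\,d\varepsilon.$$

By Markov's inequality, $\mathcal E(\varepsilon)\le\mathcal A/(\eta\varepsilon^2)$ outside a sample-dependent set of logarithmic length at most $\eta$.

**Theorem 4.** *For any norm, let $\gamma=144\,S_{1/m}KB^2/m$. For every $P$ and $\rho\in(0,1]$,*

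$$\mathbb E\mathcal A\le\gamma,\qquad\Pr\big(\mathcal A>96\,\gamma\ln(e^2/\rho)\big)\le\rho.$$

*If $d\ge2$, then also*

$$\mathbb E\mathcal A\le CKB^2\min\big\{m\,\omega(1/m),\ d\,\omega(m^{-1/2})\big\}.$$

For the Euclidean norm, $\gamma=144KB^2/m$. The excess vanishes for $\varepsilon>2B$, and integrating (1) over the remaining radii gives only order $KB^2/\sqrt m$.

The minimizer at a single radius can be unstable. The proof shows that the whole path $\varepsilon\mapsto\hat\theta_\varepsilon$ is nevertheless stable in a weighted $L^1$ distance.

## 4 Lower Bounds

A *learner* is any measurable, possibly randomized, map from the sample and $\varepsilon$ to a prediction rule. It may know $\ell$ and $\phi$. In this section, $\mathcal E$ and $\mathcal A$ refer to the learner's rules.

**Theorem 5.** *In each case below there are a loss and features satisfying the assumptions of Section 3.1 such that, for every learner, the conclusion holds for some $P$.*

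*(a) Take any norm with $d\ge2$ and any $\tau\in(0,1]$. With probability at least $\frac14e^{-m\tau^2/3}$, we have $\mathcal E(\varepsilon)\ge K\omega(\tau)/8$ on at least half of the interval $(0,B/8]$. On this event, $\mathcal A\ge2^{-12}KB^2\omega(\tau)$.*

*(b) Take the $\ell_p$ norm with $1<p\le2$ and $d=m+1$. Then $\mathbb E\mathcal A\ge2^{-11}KB^2m^{1-p}$.*

*(c) Take $0<\varepsilon_0\le B/8$ and the Euclidean norm with $d=2\lfloor B^2/(64\varepsilon_0^2)\rfloor$. With two labels and $K$ times the zero-one loss,*

$$\frac1{\varepsilon_0}\int_{\varepsilon_0}^{2\varepsilon_0}\mathbb E\,\mathcal E(\varepsilon)\,d\varepsilon\ge cK\min\Big\{1,\frac{B^2}{\varepsilon_0^2m}\Big\}.$$

Theorems 4 and 5, with $\tau=m^{-1/2}$, give the following minimax orders for $\mathbb E\mathcal A/(KB^2)$. The estimator of Section 3.1 attains them. Constants may depend on $p$ and, in the middle column, on $d$.

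| Norm | Fixed $d\ge2$ | Worst case over $d$ |
|---|---|---|
| Arbitrary | $\omega(m^{-1/2})$ | not determined |
| $\ell_p$, $2\le p<\infty$ | $m^{-1}$ | $m^{-1}$ |
| $\ell_p$, $1<p<2$ | $m^{-p/2}$ | $m^{1-p}$ |
| $\ell_1$, $\ell_\infty$ | $m^{-1/2}$ | not determined |

Thus, in a fixed dimension $d\ge2$, the integrated rate $1/m$ is attainable exactly when $\omega(\tau)=O(\tau^2)$.

In the Euclidean case, taking $\tau^2=3\ln(1/(4\rho))/m$ shows that the confidence factor in Theorem 4 has the optimal order for $e^{-m/3}\le\rho\le1/8$. Part (c) shows that the factor $\varepsilon^{-2}$ is necessary at every scale below $B/8$.

The second difference in Theorem 2 is also necessary.

**Proposition 6.** *Let $v(\varepsilon)=\min_{k\le n}(c_k+r_k\varepsilon)$, where $c_k\in[K/4,3K/4]$ and $r_k\in[0,K/(4B)]$. Let $\delta=B/(2\sqrt m)$. There is a problem with $d=1$ and two distributions whose optimal worst-case risks on $(0,B/2]$ are $v(\varepsilon\mp\delta)$, such that the following holds. For every learner and every $\varepsilon\in(0,B/2]$, under one of the two distributions, with probability at least $1/8$,*

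$$\mathcal E(\varepsilon)\ge\tfrac12\big(2v(\varepsilon)-v(\varepsilon-\delta)-v(\varepsilon+\delta)\big).$$

At a corner of $v$ the right side has order $m^{-1/2}$. The exceptional set in Corollary 3 therefore cannot be removed for any learner.

## 5 Discussion and Conclusion

For $S$-smooth norms, the rate $m^{-1/2}$ in (1) reflects exceptional radii. Under every distribution, most radii have a nearly quadratically smaller bound, although the loss has no curvature. For $\ell_1$ and $\ell_\infty$ constraints with $d\ge2$, the slow rate can persist over a constant fraction of the radii.

Two gaps remain. We do not know whether the $\ln m$ in Theorem 2(b) is needed. For a general norm, our upper bound on $\mathbb E\mathcal A$ can exceed the lower bound by a factor of order $d$.

## A Technical Proofs

Write $\mathbf Z=(Z_1,\dots,Z_m)$, and let $\mathbf Z^i$ be $\mathbf Z$ with $Z_i$ replaced by an independent copy $Z_i'$. Besides textbook inequalities, we use two concentration results.

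**(T1)** [Pinelis, 1994, Theorem 3.5] Let $\xi_1,\dots,\xi_m$ be independent centered vectors with $\|\xi_i\|\le b$ in an $S$-smooth norm. Then

$$\Pr\Big(\Big\|\frac1m\sum_i\xi_i\Big\|\ge t\Big)\le2e^{-mt^2/(2Sb^2)}.$$

**(T2)** [Nguyen-Cung and Nguyen, 2026, Theorem 1] Suppose that $\mathbb E[g_i(\mathbf Z)\mid(Z_j)_{j\ne i}]=0$ and $|\mathbb E[g_i(\mathbf Z)\mid Z_i]|\le M$ for each $i$. Suppose also that changing any $Z_j$ with $j\ne i$ changes $g_i$ by at most $\beta$. Then, for all $k\ge2$,

$$\Big\|\sum_ig_i\Big\|_{L^k}\le16km\beta+M\sqrt{2km}.$$

We need (T2) only for the tail bound in Theorem 4.

### Proof of Proposition 1

Taking $y'=y$ in the definition of $\Omega$ shows that $f\ge0$. Also $f(0,z)\le K$. By the minimax theorem,

$$\Omega(\theta,x)=\max_q\big[H(q)+\theta^\top\phi(x,q)\big],\qquad H(q)=\min_{\hat y}\ell(\hat y,q),$$

where $q$ ranges over distributions on $\mathcal Y$. So $f(\cdot,z)$ is convex and $2B$-Lipschitz for $\|\cdot\|_*$. Minimizers of $F_\varepsilon$ and $\hat F_\varepsilon$ therefore exist, have norm at most $K/\varepsilon$, and vanish for $\varepsilon>2B$.

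By definition, $\ell(h_\theta(x),y)\le\Omega(\theta,x)-\theta^\top\phi(x,y)$. Integrating against any $Q\in\mathcal B_\varepsilon(P)$ gives $W_\varepsilon(h_\theta)\le F_\varepsilon(\theta)$.

Optimality of $\theta^*=\theta^*_\varepsilon$ gives a vector $w$ with

$$\|w\|\le1,\qquad w^\top\theta^*=\|\theta^*\|_*,\qquad-\varepsilon w\in\partial L(\theta^*).\tag{4}$$

The subgradients of $\Omega(\cdot,x)$ are the vectors $\phi(x,q)$ for maximizing $q$. Every subgradient of a finite expectation of convex functions is the expectation of a measurable selection of subgradients [Rockafellar and Wets, 1982]. Hence there are measurable maximizers $q_x$ at $\theta^*$ such that

$$g(z):=\phi(x,q_x)-\phi(x,y)\in\partial f(\theta^*,z),\qquad Pg=-\varepsilon w.\tag{5}$$

The distribution with marginal $P_X$ and conditionals $q_x$ lies in $\mathcal B_\varepsilon(P)$. Under it, every rule has risk at least

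$$\mathbb EH(q_X)=L(\theta^*)-\theta^{*\top}Pg=F_\varepsilon(\theta^*).\qquad∎$$

From now on, write $G_\varepsilon(\theta)=F_\varepsilon(\theta)-V(\varepsilon)$. Then $\mathcal E(\varepsilon)\le G_\varepsilon(\hat\theta_\varepsilon)$, and both sides vanish for $\varepsilon>2B$.

### Two lemmas

The first lemma holds for every distribution, including empirical ones.

**Lemma 7.** *(a) If $\delta\le\varepsilon$ or $\|\theta\|_*\le K/\varepsilon$, then*

$$\delta\|\theta-\theta^*_\varepsilon\|_*\le2G_\varepsilon(\theta)+\Gamma_\delta(\varepsilon).$$

*(b) If $\delta\ge2B\tau>0$, then*

$$\int_0^{2B}\varepsilon\,\Gamma_\delta(\varepsilon)\,d\varepsilon\le\tfrac92S_\tau K\delta^2.$$

*Proof.* (a) If $\delta>\varepsilon$, both parameters have norm at most $K/\varepsilon$ and the claim is immediate. So let $\delta\le\varepsilon$. Write $\theta^*=\theta^*_\varepsilon$, $G=G_\varepsilon(\theta)$, $r=\|\theta\|_*$ and $r^*=\|\theta^*\|_*$.

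Evaluating the objectives at radii $\varepsilon\pm\delta$ gives

$$V(\varepsilon\pm\delta)\le V(\varepsilon)+G\pm\delta r,\qquad V(\varepsilon\mp\delta)\le V(\varepsilon)\mp\delta r^*.$$

The second inequality holds for all small $\delta$, so $r^*\le V'(\varepsilon)$. Adding the two inequalities gives

$$\delta|r-r^*|\le G+\Delta_\delta(\varepsilon).\tag{6}$$

This proves the claim if $rr^*=0$. Otherwise put $u=\theta/r$ and $u^*=\theta^*/r^*$. By (4), $\|w\|=1$ and

$$G\ge-\varepsilon w^\top(\theta-\theta^*)+\varepsilon(r-r^*)=\varepsilon r(1-w^\top u).$$

Choose a unit vector $v$ with $v^\top(u-u^*)=\|u-u^*\|_*$. For $t=\delta/\varepsilon$,

$$2+2\omega(t)\ge(w+tv)^\top u+(w-tv)^\top u^*=w^\top u+1+t\|u-u^*\|_*.$$

Rearranging and multiplying by $\varepsilon\min(r,r^*)$ gives

$$\delta\min(r,r^*)\|u-u^*\|_*\le G+2\varepsilon r^*\omega(\delta/\varepsilon).\tag{7}$$

Finally, $\|\theta-\theta^*\|_*\le|r-r^*|+\min(r,r^*)\|u-u^*\|_*$. Add (6) and (7).

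(b) The radii below $\delta$ contribute at most $2K\delta^2$. The function $U=L(0)-V$ takes values in $[0,K]$ and vanishes on $[2B,\infty)$. Since $\Delta_\delta(\varepsilon)=U(\varepsilon-\delta)+U(\varepsilon+\delta)-2U(\varepsilon)\ge0$, a change of variables bounds its contribution by

$$\int_\delta^\infty\varepsilon\Delta_\delta(\varepsilon)\,d\varepsilon=\int_0^\delta(s+\delta)U(s)\,ds+\int_\delta^{2\delta}(\delta-s)U(s)\,ds\le\tfrac32K\delta^2.$$

For $\varepsilon\le2B$ we have $\delta/\varepsilon\ge\tau$, so $2\varepsilon^2\omega(\delta/\varepsilon)\le S_\tau\delta^2$. The remaining term thus contributes at most $S_\tau\delta^2\int V'\le S_\tau K\delta^2$. Sum the three bounds and use $S_\tau\ge1$. ∎

The second lemma is a logarithm-free case of Klochkov and Zhivotovskiy [2021, Theorem 1.2]. We prove it with exchangeable pairs, in the manner of Chatterjee [2007].

**Lemma 8.** *Let $\psi(\mathbf Z,z)\in[0,M]$ change by at most $\beta$ when one sample is replaced. Let $T=(P-2P_m)\psi(\mathbf Z,\cdot)$. For $t>0$, with probability at least $1-e^{-t}$,*

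$$T\le2\beta+(5\beta+3M/m)\,t.$$

*Proof.* Replacing one sample changes $T$ by at most $b=3\beta+2M/m$. Let $0\le\lambda\le(\ln2)/b$. Exchanging $Z_i$ and $Z_i'$ gives

$$\mathbb E\big[P\psi(\mathbf Z,\cdot)\,e^{\lambda T}\big]=\mathbb E\big[\psi(\mathbf Z^i,Z_i)\,e^{\lambda T(\mathbf Z^i)}\big]\le2\,\mathbb E\big[(\psi(\mathbf Z,Z_i)+\beta)\,e^{\lambda T}\big].$$

Averaging over $i$ yields $\mathbb E[Te^{\lambda T}]\le2\beta\,\mathbb Ee^{\lambda T}$. Integrating in $\lambda$ gives $\ln\mathbb Ee^{\lambda T}\le2\beta\lambda$. Apply Markov's inequality at $\lambda=(\ln2)/b$. ∎

### Proof of Theorem 2

We drop the subscript $\varepsilon$ and write $\Gamma=\Gamma_\delta(\varepsilon)$.

(a) If $\delta>\varepsilon$, then $\Gamma/2>K\ge\mathcal E(\varepsilon)$. Otherwise fix $R>2\Gamma/\delta$, and consider the functions $f(\theta,\cdot)-f(\theta^*,\cdot)$ with $\|\theta-\theta^*\|_*\le R$. They are bounded by $2BR$. For $0<s\le1$, their sup-norm covering number at scale $2BRs$ is at most $(3/s)^d$.

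By Dudley's entropy bound and McDiarmid's inequality, for a large enough universal $C_0$, with probability at least $1-\rho$,

$$\sup_{\|\theta-\theta^*\|_*\le R}\big|\hat F(\theta)-\hat F(\theta^*)-G(\theta)\big|\le R\delta/4.$$

On the boundary of this ball, Lemma 7(a) gives $G(\theta)\ge(R\delta-\Gamma)/2>R\delta/4$. So $\hat F(\theta)>\hat F(\theta^*)$ there. By convexity, $\hat\theta$ lies inside the ball, and hence $G(\hat\theta)\le R\delta/4$. Let $R\downarrow2\Gamma/\delta$.

(b) We may assume $\varepsilon\le2B$. With $w$ and $g$ from (4) and (5), define

$$D_\theta(z)=f(\theta,z)-f(\theta^*,z)-g(z)^\top(\theta-\theta^*),\qquad\xi=(P_m-P)g,$$

$$J(\theta)=\varepsilon(\|\theta\|_*-w^\top\theta),\qquad T(\theta)=(P-2P_m)D_\theta.$$

Both $D_\theta$ and $J$ are nonnegative, and $D_\theta$ is $4B$-Lipschitz in $\theta$. Direct substitution gives

$$G(\theta)=PD_\theta+J(\theta),\qquad\hat F(\theta)-\hat F(\theta^*)=P_mD_\theta+J(\theta)+\xi^\top(\theta-\theta^*).$$

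Since $\hat F(\hat\theta)\le\hat F(\theta^*)$, it follows that

$$G(\hat\theta)\le T(\hat\theta)+2\|\xi\|\,\|\hat\theta-\theta^*\|_*.$$

By (T1) with $b=4B$, we have $\|\xi\|\le\delta/8$ with probability at least $1-\rho/2$. On that event, Lemma 7(a) bounds the last term by $G(\hat\theta)/2+\Gamma/4$. Therefore

$$G(\hat\theta)\le\Gamma/2+2T(\hat\theta).\tag{8}$$

To bound $T(\hat\theta)$, we place $\hat\theta$ on a curve of stable estimators. For $0\le a\le K/\varepsilon^2$, let

$$\vartheta_a=\arg\min_\theta\ a\hat L(\theta)+\tfrac12\|\theta\|_*^2.$$

The optimality conditions show that $\hat\theta=\vartheta_a$ for $a=\|\hat\theta\|_*/\varepsilon$. Comparison with $\theta=0$ gives $\|\vartheta_a\|_*\le\sqrt2K/\varepsilon$.

If two $1/S$-strongly convex functions differ by a $b$-Lipschitz function, their minimizers are within $Sb$ of each other. So replacing one sample moves $\vartheta_a$ by at most $4SKB/(\varepsilon^2m)$, and

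$$\|\vartheta_a-\vartheta_{a'}\|_*\le2SB|a-a'|.$$

Put $\zeta=SKB^2/(\varepsilon^2m)$. For fixed $a$, Lemma 8 applies to $D_{\vartheta_a}$ with $\beta=16\zeta$ and $M=10KB/\varepsilon\le20m\zeta$. Take a union bound over $a_j=jK/(\varepsilon^2m)$, $1\le j\le m$. With probability at least $1-\rho/2$,

$$\max_jT(\vartheta_{a_j})\le32\zeta+140\zeta\ln(2m/\rho).$$

The function $T$ is $12B$-Lipschitz, so rounding $a$ to this grid costs at most $24\zeta$. Hence $T(\hat\theta)\le140\zeta\ln(4m/\rho)$. Substitute this in (8). ∎

### Proof of Corollary 3

Let $\nu$ be the nonnegative measure $-V''$ on $(0,\infty)$. Then

$$\int s\,\nu(ds)=\int_0^\infty V'(s)\,ds\le K,\qquad\Delta_\delta(\varepsilon)=\int(\delta-|s-\varepsilon|)_+\,\nu(ds).$$

Let $\mu$ be the image of $s\,\nu(ds)$ under $s\mapsto\ln s$, and set

$$N=\Big\{\varepsilon:\ \sup_{r>0}\frac{\mu([\ln\varepsilon-r,\ln\varepsilon+r])}{2r}>\frac{3K}\eta\Big\}.$$

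By the Hardy–Littlewood maximal inequality, $N$ has logarithmic length at most $\eta$.

Let $\varepsilon\notin N$ and $\delta\le\varepsilon/2$. If $|s-\varepsilon|\le\delta$, then $s\ge\varepsilon/2$ and $|\ln s-\ln\varepsilon|\le2\delta/\varepsilon$. Hence

$$\Delta_\delta(\varepsilon)\le\delta\cdot\frac2\varepsilon\cdot\frac{4\delta}\varepsilon\cdot\frac{3K}\eta,\qquad\text{so}\qquad\Gamma_\delta(\varepsilon)\le\Big(\frac{24}\eta+S\Big)\frac{K\delta^2}{\varepsilon^2}.$$

By (3), the last bound also holds for $\delta>\varepsilon/2$. Insert it into both parts of Theorem 2 and use the better of the two deterministic bounds. The almost-everywhere claim follows because the sets $N$ for $\eta=1,1/2,1/3,\dots$ have a null intersection. ∎

### Proof of Theorem 4

Consider paths $\theta=(\theta_\varepsilon)$ with $\|\theta_\varepsilon\|_*\le K/\varepsilon$. Define

$$\operatorname{dist}(\theta,\theta')=\int_0^{2B}\varepsilon\|\theta_\varepsilon-\theta'_\varepsilon\|_*\,d\varepsilon,\qquad\mathcal G_P(\theta)=\int_0^{2B}\varepsilon\,G_\varepsilon(\theta_\varepsilon)\,d\varepsilon.$$

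Both are finite, and $\mathcal A\le\mathcal G_P(\hat\theta)$. Write $s=S_{1/m}$. For $\delta\ge2B/m$, Lemma 7 gives

$$\delta\operatorname{dist}(\theta,\theta^*)\le2\mathcal G_P(\theta)+\tfrac92sK\delta^2.\tag{9}$$

*Stability.* Let $P_m,P_m'$ come from samples that differ in one point. Let $\hat\theta,\hat\theta'$ be their paths, and put $R=\operatorname{dist}(\hat\theta,\hat\theta')$. The two objectives differ by a $4B/m$-Lipschitz function, so

$$\mathcal G_{P_m}(\hat\theta')+\mathcal G_{P_m'}(\hat\theta)\le4BR/m.$$

Apply (9) to each empirical distribution and average. This gives $\delta R\le4BR/m+\frac92sK\delta^2$. With $\delta=8B/m$, we obtain $R\le72sKB/m$. Therefore

$$\psi(\mathbf Z,z)=\int_0^{2B}\varepsilon\big[f(\hat\theta_\varepsilon,z)-f(\theta^*_\varepsilon,z)\big]\,d\varepsilon$$

changes by at most $2BR\le\gamma$ when one sample is replaced.

*Expectation.* Empirical optimality gives $\mathcal G_P(\hat\theta)\le(P-P_m)\psi(\mathbf Z,\cdot)$. Hence

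$$\mathbb E\,\mathcal G_P(\hat\theta)\le\frac1m\sum_i\mathbb E\big[\psi(\mathbf Z^i,Z_i)-\psi(\mathbf Z,Z_i)\big]\le\gamma.$$

*Tail.* Take expectations in (9) with $\delta=8B/\sqrt m$. The right side is at most $4\gamma$, so

$$4B\,\mathbb E\operatorname{dist}(\hat\theta,\theta^*)\le2\gamma\sqrt m.$$

Set

$$g_i=\mathbb E_{Z_i'}\big[P\psi(\mathbf Z^i,\cdot)-\psi(\mathbf Z^i,Z_i)\big].$$

Each $g_i$ is centered given $(Z_j)_{j\ne i}$, and changing such a $Z_j$ changes $g_i$ by at most $2\gamma$. We have $|\psi(\mathbf Z,z)|\le2B\operatorname{dist}(\hat\theta,\theta^*)$, and $\mathbf Z^i$ is independent of $Z_i$. Therefore $|\mathbb E[g_i\mid Z_i]|\le2\gamma\sqrt m$. Stability also gives

$$0\le\mathcal A\le2\gamma+\frac1m\sum_ig_i.$$

By (T2), for $k\ge2$,

$$\|\mathcal A\|_{L^k}\le(2+32k+2\sqrt{2k})\,\gamma\le35k\gamma.$$

Markov's inequality with $k=\ln(e^2/\rho)$ proves the tail bound, since $35e<96$.

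*The last claim.* By (2), $\gamma\le CKB^2m\,\omega(1/m)$. Now put $\delta=C_0B\sqrt{2d/m}$. For integers $j\ge1$ we have $d+j^2\le2dj^2$, so Theorem 2(a) gives

$$\Pr\big(\mathcal E(\varepsilon)>\tfrac12\Gamma_{j\delta}(\varepsilon)\big)\le e^{-j^2}.$$

Partitioning according to the least $j$ with $\mathcal E(\varepsilon)\le\frac12\Gamma_{j\delta}(\varepsilon)$ yields

$$\mathbb E\,\mathcal E(\varepsilon)\le\frac12\sum_{j\ge1}e^{-(j-1)^2}\Gamma_{j\delta}(\varepsilon).$$

Integrate using Lemma 7(b) with $\tau=m^{-1/2}$, and apply (2):

$$\mathbb E\mathcal A\le CS_\tau KB^2d/m\le CdKB^2\omega(m^{-1/2}).\qquad∎$$

### Proof of Theorem 5

We use the Bretagnolle–Huber inequality $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$. We also use that two laws on $\{\pm1\}$ with means $\pm x$, where $0\le x\le1/2$, have divergence

$$x\ln\frac{1+x}{1-x}\le\frac83x^2.\tag{10}$$

Parts (a) and (b) share a construction with a single input. Let $A$ be a finite subset of the dual unit ball, and let $\Phi$ be a finite set of vectors of norm $B$. Put $\mathcal Y=A\times\Phi$ and

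$$\phi(a,\varphi)=\varphi,\qquad\ell\big((a,\cdot),(\cdot,\varphi)\big)=\frac K2\Big(1-\frac{a^\top\varphi}B\Big).$$

All data distributions will give the first label coordinate the same fixed value. A prediction rule acts only through its mean $a\in\operatorname{conv}A$.

Suppose that $P$ has feature mean $\mu$ and puts mass $1/4$ on each of $\pm Bw$, where $\|w\|=1$. For $\varepsilon\le B/8$, the adversary can move mass $\varepsilon/(2B)$ from $Bw$ to $-Bw$, producing the mean $\mu-\varepsilon w$. On the other hand, any $a'\in A$ has worst-case risk at most $\frac K2-\frac K{2B}(a'^\top\mu-\varepsilon)$. Thus

$$\mathcal E(\varepsilon)\ge\frac K{2B}\big[(a'-a)^\top\mu-\varepsilon(1-a^\top w)\big].\tag{11}$$

(a) Let $w,v$ attain $\omega(\tau)$. Choose dual unit vectors $a_\pm$ with $a_\pm^\top(w\pm\tau v)=\|w\pm\tau v\|$. Take $A=\{a_+,a_-\}$ and $\Phi=\{\pm Bw,\pm Bv\}$.

Let $P_\pm$ put mass $1/4$ on each of $Bw$ and $-Bw$, mass $(1\pm\tau/2)/4$ on $Bv$, and the rest on $-Bv$. The feature means are $\pm B\tau v/4$. By (10), the divergence between the two sample laws is at most $m\tau^2/3$.

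Every $a\in\operatorname{conv}A$ satisfies $0\le1-a^\top w\le2-(a_++a_-)^\top w$. Apply (11) to $P_\pm$ with $a'=a_\pm$ and add. For every rule and every $\varepsilon\le B/8$,

$$\mathcal E_+(\varepsilon)+\mathcal E_-(\varepsilon)\ge\frac K8\big[\tau(a_+-a_-)^\top v+(a_++a_-)^\top w-2\big]=\frac{K\omega(\tau)}4.$$

So, for every output of the learner, one of the two excesses is at least $K\omega(\tau)/8$ on at least half of $(0,B/8]$. The Bretagnolle–Huber inequality gives the stated probability. The integral of $\varepsilon$ over such a set is at least $\frac12(B/16)^2$, which gives the bound on $\mathcal A$.

(b) Let $p'=p/(p-1)$ and $\beta=m^{1-p}$, so that $m\beta^{p'}=\beta$. Take $w=e_0$ and

$$\Phi=\{\pm Be_j:0\le j\le m\},\qquad A=\big\{\big((1-\beta)^{1/p'},\beta s\big):s\in\{\pm1\}^m\big\}.$$

Draw $\sigma$ uniformly from $\{\pm1\}^m$. Let $P_\sigma$ put mass $1/4$ on each of $\pm Be_0$ and mass $1/(2m)$ on each $B\sigma_je_j$.

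The learner's mean action corresponds to some $s\in[-1,1]^m$. Apply (11) with $a'$ corresponding to $\sigma$, and use $1-a^\top w\le\beta$:

$$\mathcal E(\varepsilon)\ge\frac{K\beta}4\Big(1-\frac1m\sum_js_j\sigma_j\Big)-\frac{K\beta}{16}.$$

Each $\sigma_j$ is observed with probability at most $1/2$. When it is not observed, it is uniform given the sample. So $\mathbb Es_j\sigma_j\le1/2$, and $\mathbb E\,\mathcal E(\varepsilon)\ge K\beta/16$ for all $\varepsilon\le B/8$. Integrate against $\varepsilon\,d\varepsilon$ and choose the worst $\sigma$.

(c) Let $k=d/2$. Take $X$ uniform on $\{1,\dots,2k\}$, $Y\in\{\pm1\}$ and $\phi(x,y)=Bye_x$. Let $b_x=\mathbb E[Y\mid X=x]$ equal $1$ for $x\le k$ and $\beta\sigma_x$ for $x>k$. Here the $\sigma_x$ are independent uniform signs, and

$$\beta=\min\big\{1/6,\sqrt{k/(5m)}\big\}.$$

For $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$, the number $\alpha=2\sqrt k\,\varepsilon/B$ lies in $[1/6,1/2]$. The adversary may choose any $b'\in[-1,1]^{2k}$ with $\|b'-b\|_2\le\alpha\sqrt k$. A rule with mean predictions $h\in[-1,1]^{2k}$ then has risk $\frac K2-\frac K{4k}h^\top b'$.

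Write $\langle\cdot\rangle$ for the average over $x>k$, and put $\lambda=\alpha/\sqrt{1+\langle h^2\rangle}$. The choice $b'_x=1-\lambda$ for $x\le k$ and $b'_x=\beta\sigma_x-\lambda h_x$ for $x>k$ is feasible. Since $\sqrt{1+u}\ge1+0.4u$ on $[0,1]$, it gives

$$h^\top b'/k\le1+\beta\langle\sigma h\rangle-\alpha\sqrt{1+\langle h^2\rangle}\le1-\alpha+\langle\beta\sigma h-0.4\alpha h^2\rangle.$$

Let $h^0$ equal $1$ for $x\le k$ and $\beta\sigma_x/\alpha$ for $x>k$. By Cauchy–Schwarz, every feasible $b'$ satisfies

$$h^{0\top}b'/k\ge1+\beta^2/\alpha-\alpha\sqrt{1+\beta^2/\alpha^2}\ge1-\alpha+\beta^2/(2\alpha).$$

Let $\bar\sigma_x$ be the posterior mean of $\sigma_x$ given the sample. Subtract the last two bounds, condition on the sample, and minimize over each $h_x$:

$$\mathbb E\,\mathcal E(\varepsilon)\ge\frac{K\beta^2}{4\alpha}\Big(\frac12-\frac{\mathbb E\langle\bar\sigma^2\rangle}{1.6}\Big).$$

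The quantity $\mathbb E|\bar\sigma_x|$ is the total variation distance between the sample laws given $\sigma_x=\pm1$. By (10) and convexity, their divergence is at most $4m\beta^2/(3k)\le4/15$. Pinsker's inequality gives $\mathbb E\bar\sigma_x^2\le\mathbb E|\bar\sigma_x|\le0.4$.

Hence $\mathbb E\,\mathcal E(\varepsilon)\ge K\beta^2/8$ throughout $[\varepsilon_0,2\varepsilon_0]$. Use $k\ge B^2/(128\varepsilon_0^2)$, average over $\varepsilon$, and choose the worst $\sigma$. ∎

### Proof of Proposition 6

Use a single input and labels $(k,\varphi)\in\{1,\dots,n\}\times\{\pm B\}$. The feature is $\varphi$, and the loss is

$$\ell\big((k,\cdot),(\cdot,\varphi)\big)=c_k-r_k\varphi\in[0,K].$$

Let $P_\pm$ fix the first label coordinate at $1$ and have feature mean $\pm\delta$. Since $\varepsilon+\delta\le B$, the adversary can lower the mean by the full amount $\varepsilon$. A rule with mean coefficients $\bar c,\bar r$ therefore has worst-case risk $\bar c+\bar r(\varepsilon\mp\delta)$ under $P_\pm$, and the optimal values are $v(\varepsilon\mp\delta)$. Consequently,

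$$\mathcal E_+(\varepsilon)+\mathcal E_-(\varepsilon)\ge2v(\varepsilon)-v(\varepsilon-\delta)-v(\varepsilon+\delta).$$

By (10), the divergence between the sample laws is at most $2/3$. The Bretagnolle–Huber inequality gives the claim, since $\frac14e^{-2/3}>\frac18$. ∎
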